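# How a Monotone Quantity Determines First Correction Times

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier that relies on a shortcut can take a long time to correct the rare examples that contradict it. For a two-feature diagonal network with logistic loss and initial robust weight $e^{-L}$, Anonymous (2026) proved that the first correction time is $L/\lambda+O(1)$, with an explicit rate $\lambda$. We give a shorter, elementary proof that includes their extension to weaker queries and their uniformity in the counterexample probability. We compare the trajectory with a reference path whose shortcut weight is constant and whose robust weight grows at rate $\lambda$. The $\ell^1$ distance between the two in logarithmic coordinates, minus an explicit function of the robust weight, never increases. This fact and an upper bound on the shortcut weight prove the theorem with an explicit remainder. For the training counterexample, the same calculation removes the ordering assumptions on the features and allows the counterexample probability to tend to zero.

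**Keywords:** shortcut learning, diagonal linear networks, gradient flow, hitting times, Lyapunov functions

## 1 Introduction

Gradient training can favor a feature that works on most samples and fails on a minority (Geirhos et al., 2020). Recent theory shows how such a shortcut suppresses a more reliable feature (LaBonte & Muthukumar, 2026) and bounds the extra training that a minority requires (Bachoc et al., 2025). How long does it take before the minority is classified correctly?

Anonymous (2026) answers this question in a two-feature model. Their Theorem 4.1 determines the first correction time up to a bounded error. Their Proposition A.1 extends it to weaker queries, uniformly over compact ranges of the counterexample probability. The model, the rate formula, and these results are theirs, and theirs is the only earlier proof we know. Related logarithmic time scales appear in escape from saddles (Li et al., 2021) and in incremental learning (Berthier, 2023; Pesme & Flammarion, 2023; Berthier & Pillaud-Vivien, 2026). The first of these works starts near the saddle, and the others treat quadratic losses at leading order.

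The original proof bounds the shortcut weight from above in two cases and shows by contradiction that correction occurs. It then bounds the shortcut weight from below and controls the time integral of the robust weight. Finally, it constructs a corrected coordinate by integrating a quotient with a removable singularity, and estimates this coordinate uniformly by compactness. We keep only the upper bound, which we prove without cases. One monotonicity statement replaces the other steps.

The distance we use, a sum of absolute log ratios, is a classical Lyapunov function for Lotka–Volterra systems (Gopalsamy, 1985); see Jafarpour et al. (2022) for its interpretation through contraction. Berthier (2023) connects diagonal networks with these systems and also works in logarithmic coordinates. Multiplicative comparisons of logistic derivatives are standard as well (e.g., Bach, 2010). Our step is to measure this distance to an exponentially growing path that does not solve the dynamics, and to bound the resulting error by an exact time derivative.

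This paper contributes:

- A monotone quantity for the training dynamics (Proposition 3.1).
- A short proof of the full correction-time theorem, with an explicit remainder (Theorem 4.1).
- An extension to arbitrary positive feature strengths and vanishing counterexample probability, for the training counterexample (Corollary 4.2).

## 2 Problem Setup

We recall the model of Anonymous (2026), writing both kinds of sample as one random vector.

**Data distribution.** Let $\boldsymbol z=(z_{\rm r},z_{\rm s})$ be the input multiplied by its label in $\{-1,1\}$. Its coordinates are the robust and shortcut features. For $0<\epsilon<1/2$,

$$
\boldsymbol z=\begin{cases}(a_{\rm r},a_{\rm s})\sim P,&\text{with probability }1-\epsilon\quad\text{(majority)},\\ (b_{\rm r},-b_{\rm s}),&\text{with probability }\epsilon\quad\text{(counterexample)}.\end{cases}
$$

Here $P$ has finite support in $(0,\infty)^2$ and $b_{\rm r},b_{\rm s}>0$. We write $\mathbb E$ for expectation over the mixture and $A$ for the largest of all the strengths $a_{\rm r},a_{\rm s},b_{\rm r},b_{\rm s}$. As in the original theorem, we assume throughout that $(1-\epsilon)\mathbb E_P[a_{\rm s}]>\epsilon b_{\rm s}$. The admissible probabilities are therefore

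$$
0<\epsilon<\bar\epsilon:=\min\left\{\frac12,\ \frac{\mathbb E_P[a_{\rm s}]}{\mathbb E_P[a_{\rm s}]+b_{\rm s}}\right\}.
$$

**Model and training.** The weights are $r=u_{\rm r}v_{\rm r}$ and $s=u_{\rm s}v_{\rm s}$, and a sample has margin $m=z_{\rm r}r+z_{\rm s}s$. The four factors follow gradient flow on $\mathbb E\log(1+e^{-m})$, starting from $u_j=v_j>0$. Put $q(m)=1/(1+e^m)$. By symmetry, $u_j=v_j$ at all times, so $\dot u_j=u_j\mathbb E[z_jq(m)]$ and

$$
\dot r=2r\,\mathbb E[z_{\rm r}q(m)],\qquad \dot s=2s\,\mathbb E[z_{\rm s}q(m)]. \tag{1}
$$

We take $r(0)=e^{-L}$ and $s(0)=s_0>0$. Both logarithmic derivatives are bounded, so the solution exists and remains positive for all $t\ge0$.

**First correction time.** The query $(b_{\rm s}/\chi,-b_{\rm s})$, with $\chi>0$, first has nonnegative margin at

$$
T_{P,\chi}=\inf\{t\ge0:r(t)\ge\chi s(t)\},
$$

where $\inf\emptyset=\infty$. The choice $\chi=b_{\rm s}/b_{\rm r}$ gives the correction time $T_P$ of the training counterexample. Larger $\chi$ gives a weaker query.

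## 3 How Shortcut Deviations Affect Robust Growth

### 3.1 The Balance Point and Its Growth Rate

Since $q$ is strictly decreasing, every sample has the following property, whatever the sign of $z_{\rm s}$:

$$
s\longmapsto z_{\rm s}\,q(z_{\rm s}s)\quad\text{is strictly decreasing.} \tag{2}
$$

The mean of this function,

$$
\mathbb E[z_{\rm s}q(z_{\rm s}s)]=(1-\epsilon)\mathbb E_P[a_{\rm s}q(a_{\rm s}s)]-\epsilon b_{\rm s}q(-b_{\rm s}s),
$$

falls from $\mathbb E[z_{\rm s}]/2>0$ at $s=0$ to $-\epsilon b_{\rm s}$ at infinity. It thus has a unique positive zero $S=S_\epsilon$. The mean also decreases with $\epsilon$, so $S_\epsilon$ decreases with $\epsilon$.

Let $\lambda=\lambda_P(\epsilon)$ be the robust growth rate at the state $(0,S)$. The two defining equations are

$$
\lambda=2\,\mathbb E[z_{\rm r}q(z_{\rm s}S)],\qquad 0=2\,\mathbb E[z_{\rm s}q(z_{\rm s}S)]. \tag{3}
$$

Substituting the second into the first recovers the formula of Anonymous (2026):

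$$
\lambda=2\epsilon\,q(-b_{\rm s}S)\,[b_{\rm r}+b_{\rm s}h_P(0,S)],\qquad h_P(0,S)=\frac{\mathbb E_P[a_{\rm r}q(a_{\rm s}S)]}{\mathbb E_P[a_{\rm s}q(a_{\rm s}S)]}. \tag{4}
$$

In particular, $\lambda\ge\epsilon b_{\rm r}$, because $q(-b_{\rm s}S)\ge1/2$.

### 3.2 From the Balance Point to a Monotone Quantity

Measure the deviation from the reference path $(e^{-L+\lambda t},S)$ by

$$
d_{\rm r}=\log r+L-\lambda t,\qquad d_{\rm s}=\log(s/S).
$$

When $s\ne S$, each sample's gradient weight differs from its value at the balance point. This difference perturbs $d_{\rm r}$ in proportion to $z_{\rm r}$. By (2), it also moves $d_{\rm s}$ toward zero in proportion to $|z_{\rm s}|$. If $z_{\rm r}\le|z_{\rm s}|$, the second effect is at least as large as the first. The only remaining error comes from the robust part of the margin.

**Proposition 3.1** (Monotone quantity). *Suppose $a_{\rm r}\le a_{\rm s}$ on the support of $P$ and $b_{\rm r}\le b_{\rm s}$. Then $|d_{\rm r}|+|d_{\rm s}|-2e^{Ar}$ is nonincreasing along (1). In particular, for all $t\ge0$,*

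$$
|d_{\rm r}(t)|+|d_{\rm s}(t)|\le|\log(s_0/S)|+2e^{Ar(t)}. \tag{5}
$$

Thus the deviation stays bounded for as long as $r$ does, however much time passes. Appendix A.1 contains the proof.

## 4 Correction Times and Rare Counterexamples

### 4.1 The First Correction Time

The correction time can be read from the identity

$$
d_{\rm s}-d_{\rm r}=\lambda t-L-\log(Sr/s). \tag{6}
$$

At correction, the last logarithm equals $\log(\chi S)$, whatever the value of $s$. We therefore need no lower bound on $s$. An upper bound on $s$ keeps $r$ bounded until correction, and then (5) controls the left side.

**Theorem 4.1** (First correction time). *Suppose $b_{\rm r}\le a_{\rm r}\le a_{\rm s}$ on the support of $P$ and $b_{\rm r}\le b_{\rm s}$. Let $0<\epsilon<\bar\epsilon$, $\chi>0$, and $e^{-L}\le\chi s_0$. Put $K=\max\{s_0,1/(\epsilon b_{\rm s})\}$. Then $T_{P,\chi}$ is finite and*

$$
\big|\lambda_P(\epsilon)\,T_{P,\chi}-L-\log(\chi S_\epsilon)\big|\le|\log(s_0/S_\epsilon)|+2e^{A\chi K}. \tag{7}
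$$

*Consequently, for each fixed $\chi$,*

$$
T_{P,\chi}=\frac{L}{\lambda_P(\epsilon)}+O(1),
$$

*uniformly over $L\ge-\log(\chi s_0)$ and over $\epsilon$ in any compact subinterval of $(0,\bar\epsilon)$.*

Taking $\chi=b_{\rm s}/b_{\rm r}$ gives Theorem 4.1 of Anonymous (2026). Taking any $\chi\ge b_{\rm s}/b_{\rm r}$ gives their Proposition A.1. Appendix A.2 contains the proof.

### 4.2 Vanishing Counterexample Probability

The original estimate makes no claim of uniformity as $\epsilon\to0$. The error term $2e^{Ar}$ in (5) does not involve $\epsilon$, which lets us treat this limit for the training counterexample. Weighting the two deviations also removes the ordering assumptions.

**Corollary 4.2** (Rare counterexamples). *Fix any $P$ with finite positive support, any $b_{\rm r},b_{\rm s},s_0>0$, and $\epsilon_+\in(0,\bar\epsilon)$. There is a constant $C$ such that*

$$
|\lambda_P(\epsilon)\,T_P-L|\le C\log\log(8/\epsilon)
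$$

*for all $0<\epsilon\le\epsilon_+$ and all $L\ge0$ with $b_{\rm r}e^{-L}\le b_{\rm s}s_0$.*

Hence $T_P\sim L/\lambda_P(\epsilon)$ in every joint limit with $\epsilon\le\epsilon_+$ and $L/\log\log(8/\epsilon)\to\infty$. The proof is in Appendix A.3 and is not needed for Theorem 4.1.

## 5 Discussion and Conclusion

Each hypothesis of the correction-time theorem has one role in the proof. The condition $\mathbb E[z_{\rm s}]>0$ produces the balance point. The ordering $z_{\rm r}\le|z_{\rm s}|$ gives the cancellation in Proposition 3.1. The ordering $b_{\rm r}\le a_{\rm r}$ bounds the shortcut weight. This last condition cannot simply be dropped for weak queries, which may then be unreachable (Anonymous, 2026, Proposition A.5).

The remainder in (7) is explicit but large, and it is not intended to predict times at moderate $L$. We also keep $\chi$ fixed. The count thresholds of Anonymous (2026), in which $\chi$ grows with the training budget, rely on a separate late-time analysis that we do not revisit.

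## AI Use Statement

An AI system developed the proofs and wrote this paper. The proofs have not been checked in a proof assistant.

## Reproducibility Statement

Sections 2 and 3 and Appendices A.1–A.2 contain the entire proof of Theorem 4.1. No step relies on a cited result or a numerical computation.

## A Theoretical Analysis

### A.1 The Monotone Quantity

*Proof of Proposition 3.1.* Put $\Delta=q(z_{\rm s}s)-q(z_{\rm s}S)$ and $R=q(z_{\rm s}s)-q(m)\ge0$. Equations (1) and (3) give

$$
\dot d_j=2\,\mathbb E[z_j(\Delta-R)],\qquad j\in\{\mathrm r,\mathrm s\}.
$$

For $h\ge0$, we have $q(m-h)\le e^hq(m)$ and $e^h-1\le he^h$. Taking $h=z_{\rm r}r$ yields $R\le e^{Ar}\,r z_{\rm r}q(m)$. By (1),

$$
2\,\mathbb E[|z_j|R]\le Ae^{Ar}\dot r=\frac{\rm d}{{\rm d}t}e^{Ar}.
$$

By (2), $\operatorname{sgn}(d_{\rm s})\,z_{\rm s}\Delta=-|z_{\rm s}||\Delta|$. Each $|d_j|$ is locally Lipschitz, with derivative $\operatorname{sgn}(d_j)\dot d_j$ almost everywhere. Hence, for almost every $t$,

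$$
\begin{aligned}
\frac{\rm d}{{\rm d}t}\big(|d_{\rm r}|-e^{Ar}\big)&\le 2\,\mathbb E\big[z_{\rm r}|\Delta|\big],\\
\frac{\rm d}{{\rm d}t}\big(|d_{\rm s}|-e^{Ar}\big)&\le-2\,\mathbb E\big[|z_{\rm s}||\Delta|\big].
\end{aligned} \tag{A.1}
$$

The right sides have nonpositive sum because $z_{\rm r}\le|z_{\rm s}|$. This proves monotonicity, and (5) follows from $d_{\rm r}(0)=0$ and $d_{\rm s}(0)=\log(s_0/S)$. □

### A.2 The Correction-Time Estimate

*Proof of Theorem 4.1.* For $x\ge0$, we have $e^{-x}/2\le q(x)\le e^{-x}$ and $2xe^{-x}\le1$. Using $a_{\rm r}\ge b_{\rm r}$ and $q(b_{\rm r}r-b_{\rm s}s)\ge q(b_{\rm r}r)$ in (1),

$$
\dot s\le e^{-b_{\rm r}r}\Big(\mathbb E_P[2a_{\rm s}s\,e^{-a_{\rm s}s}]-\epsilon b_{\rm s}s\Big)\le e^{-b_{\rm r}r}(1-\epsilon b_{\rm s}s).
$$

Thus $s\le K$ at all times. For every finite $t\le T_{P,\chi}$, we have $r\le\chi s\le\chi K$, so (5) and (6) give

$$
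\big|\lambda t-L-\log(Sr/s)\big|\le|\log(s_0/S)|+2e^{A\chi K}.
$$

Since $r/s\le\chi$ and $\lambda>0$, this bounds $t$ from above. Hence $T_{P,\chi}$ is finite. At that time $r/s=\chi$, which proves (7).

For $\epsilon\in[\epsilon_-,\epsilon_+]\subset(0,\bar\epsilon)$, we have $S_{\epsilon_+}\le S\le S_{\epsilon_-}$, $\lambda\ge\epsilon_-b_{\rm r}$, and $K\le\max\{s_0,1/(\epsilon_-b_{\rm s})\}$. Dividing (7) by $\lambda$ gives the uniform statement. □

### A.3 The Extension to Rare Counterexamples

*Proof of Corollary 4.2.* Write $T=T_P$, $\chi=b_{\rm s}/b_{\rm r}$, and $H=\log\log(8/\epsilon)>1$. Implied constants depend only on $P,b_{\rm r},b_{\rm s},s_0,\epsilon_+$.

**Removing the ordering assumptions.** Choose $\kappa\ge1$ with $z_{\rm r}\le\kappa|z_{\rm s}|$ on the support. The derivation of (A.1) used no ordering of the features. Add $\kappa$ times its second line to its first and integrate to obtain

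$$
|d_{\rm r}|+|d_{\rm s}|\le\kappa|\log(s_0/S)|+(1+\kappa)e^{Ar}. \tag{A.2}
$$

**Bounds before correction.** Let $a_0$ be the smallest majority shortcut strength. At any state with $0\le r\le\chi s$, the counterexample has gradient weight at least $1/2$. Therefore

$$
2\,\mathbb E[z_{\rm r}q(m)]\ge\epsilon b_{\rm r},\qquad 2\,\mathbb E[z_{\rm s}q(m)]\le2Ae^{-a_0s}-\epsilon b_{\rm s}.
$$

The last expression is negative when

$$
s>K':=\max\Big\{s_0,\ a_0^{-1}\log\frac{2A}{\epsilon b_{\rm s}}\Big\}.
$$

Up to time $T$, it follows that $s\le K'$, $r\le\chi K'$, and $\dot r\ge\epsilon b_{\rm r}r$. In particular, $T$ is finite. Applying the same bound at the state $(0,S)$ gives $S\le K'$. Since also $S\ge S_{\epsilon_+}$, both $|\log S|$ and $|\log K'|$ are $O(H)$.

**Estimating the time.** Let $t_1$ be the earlier of $T$ and the first time $r=1$. Then $r(t_1)\le1$, so (A.2) shows that $d_{\rm r}(t_1)$ and $d_{\rm s}(t_1)$ are $O(H)$. If $t_1=T$, the result follows from (6).

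Otherwise $r(t_1)=1$, and $\lambda t_1-L=-d_{\rm r}(t_1)=O(H)$. The growth bound gives $T-t_1\le\log(\chi K')/(\epsilon b_{\rm r})$. Equation (4) and $h_P(0,S)\le\kappa$ give $\lambda\le2\epsilon(b_{\rm r}+\kappa b_{\rm s})$. Thus $\lambda(T-t_1)=O(H)$, and adding the two estimates yields $\lambda T-L=O(H)$. □
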